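\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\PfPP}{\mathrm{PfPP}}
\DeclareMathOperator{\pf}{Pf}
\DeclareMathOperator{\Diag}{Diag}

\title{On sampling determinantal and Pfaffian\\
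point processes along a tree of qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) began as a model of fermions, and a
quantum computer can sample them by preparing a fermionic state.
The main result of Bardenet, Fanuel and Feller is that a DPP of rank $r$ on
$N$ items can be sampled with $\cO(Nr)$ gates, in depth $\cO(N)$ on a line of
qubits and $\cO(r\log N)$ when all pairs of qubits interact, and that $P$
processors divide the classical preprocessing time by $P$.
Existing proofs use a different circuit for each depth.
We give a short proof with a single circuit: flip the root of a tree of qubits,
apply one rotation per edge, and repeat $r$ times.
If each qubit stores the parity of its subtree, every rotation is local, so the
$r$ passes can run at the same time.
The argument uses only elementary properties of determinants.
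It gives depth $\cO(r+h)$ on any tree of bounded degree and height $h$, which
contains both bounds and improves the second to $\cO(r+\log N)$.
The same circuit samples Pfaffian point processes and explains the parity of
their samples.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}}
Determinantal point processes, Pfaffians, quantum sampling, Givens rotations,
parity encodings.}

\tableofcontents

\section{Introduction}
\label{s:introduction}

Determinantal point processes (DPPs) go back to the work of \citet{Mac72} on
the detection of fermions.
On a finite ground set, they have become a standard way of drawing a small and
diverse subset from a large collection \citep{KuTa12}.
The basic case is that of a kernel $\bK=\bU\bU^*$, where the $N\times r$ matrix
$\bU$ has orthonormal columns.
Given $\bU$, the classical sampler of \citet{HKPV06} costs $\cO(Nr^2)$
operations.

A quantum computer can instead prepare the state whose amplitudes are the
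$r\times r$ minors of $\bU$, and measure it.
Circuits for this state, made of Givens rotations, were developed by
\citet{WHWCNT15}, \citet{KMWGACGB18} and \citet{JSKSB18}.
\citet{BFF23} turned them into a full sampling pipeline.
They conclude that $\cO(Nr)$ gates suffice, in depth $\cO(N)$ on a line of
qubits and $\cO(r\log N)$ without connectivity constraints, and that $P$
processors speed up the preprocessing by a factor $P$.
They identify the output law through Gibbs states, Wick's theorem and a
zero-temperature limit, or by a direct computation with creation operators in
an appendix.
Their complexity bounds come from three different parallel QR algorithms.

The delicate bound is the logarithmic one.
A rotation between two distant items is not a two-qubit gate, because it carries
a sign that depends on all the qubits in between.
\citet[Section 5.2.2]{BFF23} count rounds of rotations and do not charge for
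this sign.
Computing it afresh for each rotation leads to depth $\cO(r\log^2N)$
\citep{CLMA23}.
The simplest treatment we know that includes the sign and reaches
$\cO(r\log N)$ is that of \citet{KerPra22}; see also \citet{FaBa25}.
They work directly with minors, as we shall, but they too need two
constructions.
The line is handled by a pyramid of rotations.
Logarithmic depth is obtained with \emph{Clifford loaders}, for which one proves
that a loader is a sum of anticommuting operators, that a product of loaders
creates the right state, and that a loader and all its signs fit in depth
$\cO(\log N)$.

Our contribution is to replace these constructions by one, which works on any
tree of qubits.
The proof has three steps.
First, rotations along the edges move one column of $\bU$ to the root, where a
bit flip removes it; doing this $r$ times and reading backwards gives the
circuit.
Second, when each qubit stores the parity of its subtree, the sign of a rotation
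can be read from neighbouring qubits.
Third, all $r$ passes travel from the root to the leaves, so each can start
three levels behind the previous one.
On a tree of height $h$ the depth is thus $\cO(r+h)$, and the two bounds above
follow by taking a path and a balanced binary tree.
For DPPs we need no anticommutation relations, no loaders, no long-range parity
computation inside a pass, and no result on parallel QR.
We are not aware of an earlier statement of the resulting bound $\cO(r+\log N)$.

The ingredients are known, and what we claim is their combination.
The description of DPPs by wedge products is that of \citet{Lyo03}.
One pass is essentially a data loader in the sense of \citet{KerPra22}.
Alternating chains of rotations with a flip of one fixed qubit is how
\citet{JSKSB18} prepare Gaussian states on a line, and staggering chains of
rotations goes back to \citet{SaKu78}.
Storing parities of subtrees is an idea of \citet{BraKit02}; see \citet{HTW17}
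for its formulation with trees, and \citet{Gua25} for the fact that trees are
the graphs on which an exact encoding of fermions can be fully local.

Section~\ref{s:pp} recalls the point processes.
Section~\ref{s:qubits} shows that a rotation along an edge is a local gate.
Section~\ref{s:circuits} states and proves the main result,
Theorem~\ref{t:main}, and then extends it to Pfaffian point processes.
Section~\ref{s:discussion} discusses limitations.
Appendix~\ref{s:details} proves the facts that only the Pfaffian extension needs.

\paragraph*{Notations.}
Throughout, $N\geq2$ and $[N]=\{1,\dots,N\}$.
We write $e_1,\dots,e_N$ for the standard basis of $\mathbb{C}^N$, and
$\overline{\bA}$, $\bA^\top$, $\bA^*$ for the conjugate, transpose and adjoint
of a matrix.
For $J\subseteq[N]$, the submatrix $\bA_{J,:}$ keeps the rows in $J$, and
$\bA_J$ keeps the rows and columns in $J$.
We abbreviate $J\cup\{u\}$ as $J+u$.

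\section{Two families of point processes}
\label{s:pp}

\subsection{Determinantal point processes}

\begin{definition}[DPP]
Let $\bK\in\mathbb{C}^{N\times N}$ be Hermitian with spectrum in $[0,1]$.
A random set $Y\subseteq[N]$ has law $\DPP(\bK)$ if
$\mathbb{P}(J\subseteq Y)=\det\bK_J$ for all $J\subseteq[N]$.
\end{definition}

We need two classical facts \citep{Lyo03,HKPV06}, whose proofs we include.

\begin{lemma}[Projection kernels]
\label{l:projection}
If $\bU\in\mathbb{C}^{N\times r}$ has orthonormal columns, then the weights
$|\det\bU_{J,:}|^2$, for $|J|=r$, form the law $\DPP(\bK)$ with $\bK=\bU\bU^*$.
\end{lemma}

\begin{proof}
Let $\bD=\Diag(t_1,\dots,t_N)$. By the Cauchy--Binet formula,
\begin{align*}
\sum_{|J|=r}|\det\bU_{J,:}|^2\prod_{i\in J}(1+t_i)
&=\det(\bI+\bU^*\bD\bU)\\
&=\det(\bI+\bD\bK)=\sum_{J\subseteq[N]}\det\bK_J\prod_{i\in J}t_i.
\end{align*}
The constant term shows that the weights sum to one.
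The coefficient of $\prod_{i\in J}t_i$ gives
$\mathbb{P}(J\subseteq Y)=\det\bK_J$.
\end{proof}

\begin{lemma}[General kernels]
\label{l:mixture}
Let $\bK=\sum_{k=1}^r\nu_ku_ku_k^*$, with the $u_k$ orthonormal and
$\nu_k\in[0,1]$.
Draw independent $\eta_k\sim\mathrm{Bernoulli}(\nu_k)$, and then
$Y\sim\DPP(\sum_k\eta_ku_ku_k^*)$.
Then $Y\sim\DPP(\bK)$.
\end{lemma}

\begin{proof}
Since $\nu_k$ multiplies a matrix of rank one, $\det\bK_J$ is affine in each
$\nu_k$.
Replacing the $\nu_k$ by the $\eta_k$ and averaging therefore leaves it
unchanged.
\end{proof}

\subsection{Pfaffian point processes}

Let $\bC=\left(\begin{smallmatrix}0&\bI\\ \bI&0\end{smallmatrix}\right)$, with
$N\times N$ blocks.
Call a Hermitian matrix
$\bS=\left(\begin{smallmatrix}\bS_{11}&\bS_{12}\\
\bS_{21}&\bS_{22}\end{smallmatrix}\right)$ \emph{admissible} if its spectrum
lies in $[0,1]$ and $\bC\overline{\bS}\bC=\bI-\bS$.

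\begin{definition}[PfPP; \citealp{Kos21}]
For admissible $\bS$, set
\[
\mathbb{K}_{\bS}(i,j)=
\begin{pmatrix}
\bS_{21}(i,j)&\bS_{22}(i,j)\\
\bS_{11}(i,j)-\delta_{ij}&\bS_{12}(i,j)
\end{pmatrix}.
\]
A random set $Y\subseteq[N]$ has law $\PfPP(\mathbb{K}_{\bS})$ if
$\mathbb{P}(J\subseteq Y)=\pf[\mathbb{K}_{\bS}(i,j)]_{i,j\in J}$ for all
$J\subseteq[N]$.
\end{definition}

This class contains all the Pfaffian processes sampled by \citet{BFF23}.

\section{From minors to qubits}
\label{s:qubits}

\subsection{Wedge products and circuits}

The state space of $N$ qubits has an orthonormal basis
$(\ket{J})_{J\subseteq[N]}$, where $J$ is the set of qubits that hold a $1$.
Measuring a unit vector $\psi$ returns $J$ with probability
$|\langle J|\psi\rangle|^2$.
A \emph{circuit} applies one- and two-qubit unitaries, called gates, to
$\ket{\emptyset}$, and its output is the result of the measurement.
Its \emph{depth} is its number of layers, where the gates of a layer act on
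disjoint qubits.

We identify the state space with the exterior algebra of $\mathbb{C}^N$, by
setting $\ket{J}=e_{j_1}\wedge\dots\wedge e_{j_k}$ for $J=\{j_1<\dots<j_k\}$.
If $\bU$ has orthonormal columns $u_1,\dots,u_r$, let
\[
\ket{\bU}=u_1\wedge\dots\wedge u_r=\sum_{|J|=r}\det(\bU_{J,:})\ket{J}.
\]
By Lemma~\ref{l:projection}, measuring $\ket{\bU}$ samples $\DPP(\bU\bU^*)$.

We shall prepare $\ket{\bU}$ with two kinds of operations.
A unitary $N\times N$ matrix $\bV$ acts on states by the unitary operator
\[
\Lambda(\bV)(x_1\wedge\dots\wedge x_k)=\bV x_1\wedge\dots\wedge\bV x_k,
\]
which fixes $\ket{\emptyset}$ and is multiplicative in $\bV$.
The gate $X$ flips qubit $1$, so that $X\ket{J}=e_1\wedge\ket{J}$ when
$1\notin J$.

\subsection{Rotations along the edges of a tree}

Fix a rooted tree $T$ on the $N$ qubits, in which every vertex has at most $b$
children.
All implicit constants depend only on $b$, and $b\leq2$ suffices for the bounds
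of \citet{BFF23}.
The \emph{level} of a vertex is its distance to the root, and the height $h$ is
the largest level.
Let $T_v$ consist of $v$ and its descendants.
We number the vertices in depth-first order, and assign item $i$ to qubit $i$.
The root is then $1$, each $T_v$ is an interval starting at $v$, and if $u$ is
the parent of $v$,
\begin{equation}
\label{e:between}
\{u+1,\dots,v-1\}=\bigsqcup_{w\text{ child of }u,\ w<v}T_w.
\end{equation}

A \emph{rotation at $v\neq1$} is an $N\times N$ matrix $\bG_v$ that acts as
$\left(\begin{smallmatrix}\alpha&-\overline\beta\\
\beta&\overline\alpha\end{smallmatrix}\right)$ on the coordinates $(u,v)$ and
fixes the others, where $u$ is the parent of $v$ and $|\alpha|^2+|\beta|^2=1$.
Let $J$ contain neither $u$ nor $v$, and put
$\varepsilon=(-1)^{|J\cap\{u+1,\dots,v-1\}|}$.
Then $\Lambda(\bG_v)$ fixes $\ket{J}$, and it fixes $\ket{J+u+v}$ because the
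rotation has determinant one.
Moving one factor of the wedge product past those between $u$ and $v$ shows
that it maps
\begin{equation}
\label{e:rotation}
\begin{aligned}
\ket{J+u}&\mapsto\alpha\ket{J+u}+\varepsilon\beta\ket{J+v},\\
\ket{J+v}&\mapsto-\varepsilon\overline\beta\ket{J+u}+\overline\alpha\ket{J+v}.
\end{aligned}
\end{equation}
This is the fermionic beam splitter of \citet{KerPra22}.
The same formulas with $\varepsilon$ replaced by $1$ define a two-qubit gate on
$u$ and $v$, which we call $g$.

\subsection{Storing the parities of subtrees}

For a set $J$, let $n_v$ be the indicator of $v\in J$, and let
$p_v=|J\cap T_v|\bmod2$.
Then
\begin{equation}
\label{e:decode}
n_v=p_v+\sum_{w\text{ child of }v}p_w\pmod2.
\end{equation}
Let $E$ be the permutation of the basis that replaces the bits $(n_v)$ by the
bits $(p_v)$.
Let $D_v$ add to qubit $v$ the bits of its children, using one CNOT gate per
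child.
By \eqref{e:decode}, $E^{-1}$ consists in applying all the $D_v$, level by level
from the root.

\begin{lemma}[Locality]
\label{l:local}
We have $E\ket{\emptyset}=\ket{\emptyset}$ and $EXE^{-1}=X$.
If $u$ is the parent of $v$, then $E\Lambda(\bG_v)E^{-1}$ is a product of at
most $6b$ gates, each on an edge that joins $u$ or $v$ to one of its children.
\end{lemma}

\begin{proof}
The first identity is clear, and the second holds because the root lies in no
subtree other than $T_1$.
For the last claim, let $F$ apply $D_u$, then $D_v$, and then a controlled-$Z$
gate between $u$ and each child $w<v$ of $u$.
(This gate multiplies by $-1$ when both bits are $1$.)

Up to sign, $FE$ sends a basis state to the one that holds $n_u,n_v$ on the
qubits $u,v$, and $p_w$ on every other qubit $w$.
By \eqref{e:between}, the sign is $\varepsilon^{n_u}$.
Moreover, for $w\neq v$, the subtree $T_w$ contains both or neither of $u,v$, so
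$p_w$ is the same for $J+u$ and for $J+v$.
Hence, with the same basis state $\ket{p}$ of the other qubits,
\[
FE\ket{J+u}=\varepsilon\,\ket{10}_{uv}\otimes\ket{p},\qquad
FE\ket{J+v}=\ket{01}_{uv}\otimes\ket{p}.
\]
Thus $g$ acts on these two vectors by the formulas \eqref{e:rotation}, signs
included.
It fixes $FE\ket{J}$ and $FE\ket{J+u+v}$, which hold $00$ and $11$ on $u,v$.
Therefore $E\Lambda(\bG_v)E^{-1}=F^{-1}gF$, and $F$ has at most $3b-1$ gates.
\end{proof}

\section{One circuit to sample DPPs and PfPPs}
\label{s:circuits}

Classical running times refer to exact arithmetic on $P\leq N$ processors that
can read a shared memory concurrently.
As in \citet{BFF23}, diagonalizing a $d\times d$ Hermitian matrix is charged
$\cO(d^3)$ operations.

\begin{theorem}
\label{t:main}
Let $\bU\in\mathbb{C}^{N\times r}$ have orthonormal columns, and let $T$ be a
tree as above, of height $h$.
\begin{enumerate}
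\item[(i)] There is a circuit on $N$ qubits whose output has law
$\DPP(\bU\bU^*)$.
Its two-qubit gates act along edges of $T$.
It has $\cO(r)$ gates on each qubit, hence $\cO(Nr)$ gates in all, and depth
$\cO(r+h)$.
\item[(ii)] The circuit can be computed from $\bU$ in time
$\cO(r^2(N/P+\log P))$.
If the columns of $\bU$ are only specified as $r$ leading right singular vectors
of a matrix $\bA\in\mathbb{C}^{d\times N}$ of rank at least $r$, and
$P\leq N/d$, it can be computed from $\bA$ in time $\cO(d^2(N/P+\log P))$.
\item[(iii)] For any kernel $\bK$ of rank $r$ given in diagonalized form,
$\DPP(\bK)$ can be sampled within the bounds of (i), after $r$ independent coin
flips.
\end{enumerate}
\end{theorem}

Let us first check that this contains the bounds of \citet{BFF23}.
A path rooted at one end gives depth $\cO(N)$ on a line.
A balanced binary tree gives depth $\cO(r+\log N)$, hence $\cO(r\log N)$.
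Their hybrid sampler (Proposition 5.2, proved there for $P\leq N/d$) has the
running time of (ii) up to logarithms of $P$, with $\cO(Nd)$ gates and depth
$\cO((N/P)\log P)$ for $P\geq2$.
The binary tree meets this depth, because $r\leq d\leq N/P$ and
$\log_2N\leq\log_2P+N/P$.
Finally, they define depth as the largest number of gates on one qubit, which is
at most the number of layers.
In that sense our circuit has depth $\cO(r)$ on every tree, the line included.

\subsection{The circuit and its depth}

List the vertices other than the root as $v_1,\dots,v_{N-1}$, by decreasing
level, and by increasing label within a level.
A \emph{sweep} is a product $\bV=\bG_{v_1}\cdots\bG_{v_{N-1}}$ of one rotation
at each of them.
Thus the factors of $\bV$ act from the root to the leaves, and those of $\bV^*$
from the leaves to the root.

\begin{lemma}[One column]
\label{l:sweep}
For every unit vector $x\in\mathbb{C}^N$, some sweep $\bV$ satisfies
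$\bV^*x=e_1$.
\end{lemma}

\begin{proof}
Treat $v=v_1,\dots,v_{N-1}$ in turn.
Let $s$ and $t$ be the current entries at the parent of $v$ and at $v$, and let
$\rho=(|s|^2+|t|^2)^{1/2}$.
Take $(\alpha,\beta)=(s,t)/\rho$, or $\bG_v=\bI$ if $\rho=0$.
Then $\bG_v^*$ replaces $(s,t)$ by $(\rho,0)$.
The children of $v$ have already been treated, so entry $v$ is never touched
again.
We end with a unit vector that is zero off the root and nonnegative at the root.
\end{proof}

\begin{lemma}[Overlapping the passes]
\label{l:pipeline}
For any sweeps $\bV_1,\dots,\bV_r$, the state
\begin{equation}
\label{e:form}
\Lambda(\bV_1)X\,\Lambda(\bV_2)X\cdots\Lambda(\bV_r)X\,\ket{\emptyset}
\end{equation}
can be prepared within the bounds of Theorem~\ref{t:main}(i).
\end{lemma}

\begin{proof}
Conjugate every flip and every rotation by $E$, and apply $E^{-1}$ at the end.
By Lemma~\ref{l:local}, this prepares \eqref{e:form} with gates along the edges
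of $T$, and each of the $r$ passes puts $\cO(1)$ gates on each qubit.
The final $E^{-1}$ puts $\cO(1)$ gates on each qubit and has depth $\cO(h)$.

Number the passes $k=1,\dots,r$ in the order in which they are applied.
Cut pass $k$ into blocks: block $(k,0)$ is the flip, and block $(k,\ell)$
consists of the rotations at the vertices of level $\ell\geq1$.
Each block has depth $\cO(1)$, since within it, rotations at vertices with
different parents use disjoint qubits.
Now run block $(k,\ell)$ in time slot $3k+\ell$.
This block only touches levels $\ell-1$, $\ell$ and $\ell+1$.
Two blocks that share a qubit therefore have $|\ell-\ell'|\leq2$, so they get
distinct slots, in their original order.
The product is thus unchanged, and at most $3r+h$ slots are used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i) and (iii)]
Apply Lemma~\ref{l:sweep} to the first column of $\bU$, to obtain
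$\bV_1^*\bU=(e_1\,|\,\bU')$.
The $r-1$ columns of $\bU'$ are orthonormal and orthogonal to $e_1$, so the
first row of $\bU'$ is zero.
Hence
\[
\ket{\bU}=\Lambda(\bV_1)\big(e_1\wedge\ket{\bU'}\big)
=\Lambda(\bV_1)X\ket{\bU'}.
\]
By induction on $r$, the state $\ket{\bU}$ has the form \eqref{e:form}.
Lemmas~\ref{l:pipeline} and~\ref{l:projection} give (i), and
Lemma~\ref{l:mixture} then gives (iii).
\end{proof}

\subsection{Computing the circuit in parallel}

Lemma~\ref{l:sweep} chooses the rotations one after the other, but they are all
determined by partial sums.

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
We compute $\bV_1$ and $\bU'$.
Let $x$ be the first column of $\bU$, and for an interval $I\subseteq[N]$ put
$\Sigma_I=\sum_{i\in I}\overline{x_i}\,\bU_{i,:}$.
The first entry of this row vector is $\|x_I\|^2$.

Apply the factors of $\bV_1^*$ to $\bU$ in order, and say that $\bG_v^*$ makes
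the row of the parent $u$ absorb row $v$.
Just before that step, row $v$ has absorbed the interval $T_v$, and row $u$ has
absorbed $\{u,\dots,v-1\}$ by \eqref{e:between}.
If the rows $u,v$ are then $a,a'$, with first entries $s,t$, the new row $u$ has
first entry $\rho$, and $\rho$ times this row is $\overline sa+\overline ta'$.
So the product of a row with the conjugate of its first entry is additive under
absorption.
It follows that a row that has absorbed $I$ equals $\Sigma_I/\|x_I\|$, unless
$|I|=1$ or $x_I=0$, in which case it has not changed.

Each $\Sigma_I$ is a difference of two prefix sums.
All prefix sums take time $\cO(r(N/P+\log P))$ by the usual method
\citep{LaFi80}: each processor handles a block of consecutive rows, the block
totals are accumulated in $\lceil\log_2P\rceil$ doubling rounds, and the offsets
are added back.
Then, independently for each $v\neq1$, the rows $a,a'$, the rotation $\bG_v$ and
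the final row $v$ take $\cO(r)$ operations.
This gives $\bV_1$ and $\bU'$.
Repeating $r$ times proves the first claim.

Given $\bA$, split its columns among the processors to form $\bA\bA^*$ in time
$\cO(d^2(N/P+\log P))$.
Diagonalize this matrix in time $\cO(d^3)$, which is $\cO(Nd^2/P)$.
If $(\sigma_k^2,y_k)$ are its $r$ leading eigenpairs, the columns of $\bU$ are
the vectors $\bA^*y_k/\sigma_k$, which take time $\cO(Ndr/P)$.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\subsection{The case of a PfPP}

Pfaffian processes need no new circuit.
For a unit vector $x\in\mathbb{C}^N$, let $\gamma(x)$ be the sum of the operator
$\psi\mapsto x\wedge\psi$ and its adjoint.
For real $x$, this is the operator implemented by a Clifford loader; products of
such operators are also considered by \citet{ZhRu23}.
From the definition,
\begin{equation}
\label{e:gamma}
\gamma(e_1)=X,\qquad\Lambda(\bV)\gamma(x)\Lambda(\bV)^*=\gamma(\bV x).
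\end{equation}
The next lemma plays the role of Lemmas~\ref{l:projection} and~\ref{l:mixture}.
It is proved in Appendix~\ref{s:details}.

\begin{lemma}
\label{l:pfaffian}
Let $\bS$ be admissible, and let $r\leq N$ be the rank of $\bS_{22}$.
\begin{enumerate}
\item[(a)] If $\bS$ is a projector, there are unit vectors $x_1,\dots,x_r$ such
that measuring $\gamma(x_1)\cdots\gamma(x_r)\ket{\emptyset}$ samples
$\PfPP(\mathbb{K}_{\bS})$.
\item[(b)] In general, $\PfPP(\mathbb{K}_{\bS})$ is a mixture of processes as in
(a), with at most $r$ vectors each.
The component is selected by $N$ independent coin flips.
\end{enumerate}
\end{lemma}

\begin{proposition}
\label{p:pfaffian}
With the same notation, $\PfPP(\mathbb{K}_{\bS})$ can be sampled within the
bounds of Theorem~\ref{t:main}(i), after $N$ independent coin flips.
If $\bS$ is a projector, no coin is needed, and $|Y|\equiv r\pmod2$ almost
surely.
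\end{proposition}

\begin{proof}
By Lemma~\ref{l:pfaffian}, it suffices to prepare the state in (a).
Take a sweep with $\bV^*x_1=e_1$.
By \eqref{e:gamma},
\[
\gamma(x_1)\cdots\gamma(x_r)\ket{\emptyset}
=\Lambda(\bV)X\,\gamma(\bV^*x_2)\cdots\gamma(\bV^*x_r)\ket{\emptyset}.
\]
By induction this state has the form \eqref{e:form}, so Lemma~\ref{l:pipeline}
applies.
In \eqref{e:form}, sweeps preserve the cardinality, and each of the $r$ flips
changes its parity.
\end{proof}

\section{Discussion}
\label{s:discussion}

The linear and the logarithmic depth bounds are two instances of one statement
about trees.
That statement also covers any connected machine of bounded degree, such as the
T-shaped ones used by \citet{BFF23}.
A breadth-first spanning tree gives depth of the order of $r$ plus the diameter
of the machine.

We have matched or improved the orders of magnitude, but not the constants.
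We use $r(N-1)$ rotations, where \citet{JSKSB18} use $r(N-r)$ for a projection
DPP on a line; see \citet{LMGPK26} for optimal gate counts on a line.
Each of our rotations also comes with a few CNOT and controlled-$Z$ gates,
although on a path $\varepsilon=1$ and the encoding can be dropped.
Once $\bU$ is known, Clifford loaders keep the advantage that their angles cost
only $\cO(Nr)$ classical operations.

Finally, our results concern exact gates and exact arithmetic, and we report no
experiments.
In floating-point arithmetic, forming $\bA\bA^*$ and subtracting prefix sums can
lose accuracy, so a QR-based computation of the rotations may be preferable.

\appendix

\section{Details for Pfaffian point processes}
\label{s:details}

Let $c_i^*\psi=e_i\wedge\psi$, with adjoint $c_i$.
On the basis $(\ket{J})$, one checks that $c_i^*c_i$ projects onto the sets
containing $i$, that $c_ic_j+c_jc_i=0$, and that
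$c_ic_j^*+c_j^*c_i=\delta_{ij}$.
For $z=(p,q)\in\mathbb{C}^N\times\mathbb{C}^N$, put
$B(z)=\sum_i(p_ic_i^*+q_ic_i)$.
Then
\begin{equation}
\label{e:car}
B(z)^*=B(\bC\overline z),\qquad B(z)B(w)+B(w)B(z)=z^\top\bC w.
\end{equation}
In particular, $\gamma(x)=B(x,\overline x)$ is a unitary involution when
$\|x\|=1$.
Since $\bS^\top=\overline{\bS}$, an admissible matrix satisfies
\begin{equation}
\label{e:admissible}
\bC\bS+\bS^\top\bC=\bC.
\end{equation}
This also shows that the matrix $[\mathbb{K}_{\bS}(i,j)]_{i,j}$ is
skew-symmetric.

\subsection{Proof of Lemma~\ref{l:pfaffian}(a)}
\label{a:pure}

\paragraph*{Finding the vectors.}
We use reflections, as in the Cartan--Dieudonn\'e theorem.
Call a subspace $L\subseteq\mathbb{C}^{2N}$ \emph{Lagrangian} if it has
dimension $N$ and $z^\top\bC w=0$ for all $z,w\in L$.
An example is $L_0=\{0\}\times\mathbb{C}^N$.
We claim that if $L$ is Lagrangian and $m=N-\dim(L\cap L_0)$, then some state
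$\psi=\gamma(x_1)\cdots\gamma(x_m)\ket{\emptyset}$ satisfies $B(w)\psi=0$ for
all $w\in L$.

If $m=0$, then $L=L_0$ and $\ket{\emptyset}$ works.
Otherwise, pick $z=(x,q)\in L$ with $\|x\|=1$, and put $\xi=(x,\overline x)$.
Since $\xi^\top\bC\xi=2$, the matrix $\bH=\bI-\xi\xi^\top\bC$ is a reflection:
$\bH^2=\bI$, $\bH^\top\bC\bH=\bC$ and $\det\bH=-1$.
By \eqref{e:car},
\begin{equation}
\label{e:reflection}
B(w)\gamma(x)=-\gamma(x)B(\bH w).
\end{equation}
Note that $\xi-z\in L_0$.
So for $w\in L\cap L_0$ we have $\xi^\top\bC w=z^\top\bC w=0$, that is,
$\bH w=w$.
Also $2x^\top q=z^\top\bC z=0$, so $\xi^\top\bC z=1$ and $\bH z=z-\xi\in L_0$.
As $z\notin L_0$, the dimension of $\bH L\cap L_0$ exceeds that of $L\cap L_0$.
It does so by exactly one, since the vectors of $\bH L\cap L_0$ in the
hyperplane fixed by $\bH$ belong to $L\cap L_0$.
By induction, the Lagrangian $\bH L$ has a state $\psi'$ with $m-1$ factors.
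By \eqref{e:reflection}, $\psi=\gamma(x)\psi'$ works for $L$.

Now let $\bS$ be an admissible projector and $L=\ker\bS$.
Admissibility gives $\mathrm{Tr}\,\bS=N$, so $L$ is Lagrangian by
\eqref{e:admissible}.
As $\bS$ is positive semidefinite, $L\cap L_0=\{0\}\times\ker\bS_{22}$.
Hence $m=r$.

\paragraph*{Identifying the law.}
This is the usual proof of Wick's formula.
Write $\langle M\rangle=\langle\psi|M|\psi\rangle$, and consider
$\langle B(z_1)\cdots B(z_{2k})\rangle$.
The operator $B(\bS z_1)^*=B((\bI-\bS)\bC\overline{z_1})$ kills $\psi$, so we
may replace $z_1$ by $(\bI-\bS)z_1\in L$.
Move this factor to the right, where it kills $\psi$.
By \eqref{e:car} and \eqref{e:admissible}, this gives
\[
\langle B(z_1)\cdots B(z_{2k})\rangle
=\sum_{j=2}^{2k}(-1)^j\,(z_1^\top\bC\bS z_j)\,
\Big\langle\prod_{l\neq1,j}B(z_l)\Big\rangle.
\]
This is the expansion of a Pfaffian along its first row.
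By induction, the left side is the Pfaffian of the skew-symmetric matrix with
entries $z_l^\top\bC\bS z_j$ for $l<j$.
Take for the $z_l$ the pairs $(e_i,0),(0,e_i)$, with $i\in J$.
The left side becomes
$\langle\prod_{i\in J}c_i^*c_i\rangle=\mathbb{P}(J\subseteq Y)$.
Since $\bC\bS=\left(\begin{smallmatrix}\bS_{21}&\bS_{22}\\
\bS_{11}&\bS_{12}\end{smallmatrix}\right)$, the entries above the diagonal are
those of $[\mathbb{K}_{\bS}(i,j)]_{i,j\in J}$. \qed

\subsection{Proof of Lemma~\ref{l:pfaffian}(b)}

The antiunitary involution $w\mapsto\widetilde w=\bC\overline w$ exchanges the
eigenspaces of $\bS$ for the eigenvalues $\nu$ and $1-\nu$.
Choose an orthonormal basis of eigenvectors $w_k$ for the eigenvalues below
$1/2$.
The eigenspace for $1/2$ has even dimension and an orthonormal basis of vectors
fixed by the involution.
Group these in pairs $a,a'$, and add the vectors $(a+\mathrm{i}a')/\sqrt2$ to the
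$w_k$.
Then $\bR=(\widetilde w_1\cdots\widetilde w_N\,|\,w_1\cdots w_N)$ is unitary, and
$\bS=\bS(\nu)$ for some $\nu\in[0,1]^N$, where
\[
\bS(\nu)=\sum_{k=1}^N
\big(\nu_kw_kw_k^*+(1-\nu_k)\widetilde w_k\widetilde w_k^*\big).
\]
Draw independent $\eta_k\sim\mathrm{Bernoulli}(\nu_k)$.
Then $\bS(\eta)$ is an admissible projector.

The coefficient of $\nu_k$ in $\bC\bS(\nu)$ is $yz^\top-zy^\top$, with
$y=\bC w_k$ and $z=\overline{w_k}$, and its principal submatrices have the same
form.
A Pfaffian is affine in such a direction.
Indeed, it is the top coefficient of a wedge power of the associated two-form,
up to a constant factor, and $(y\wedge z)\wedge(y\wedge z)=0$.
So the Pfaffians for $\bS(\eta)$ average to those for $\bS$, which proves the
mixture property.
Finally, $\bS_{22}$ is the mean of the positive semidefinite matrices
$\bS(\eta)_{22}$, so these have rank at most $r$ almost surely. \qed

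\begin{remark}[Expected parity]
\normalfont
The parity formula of \citet[Proposition 4.10]{BFF23} follows by counting
reflections.
Let $\bR_\eta$ be $\bR$ with columns $k$ and $N+k$ exchanged whenever
$\eta_k=1$.
Then $\bR_\eta^\top\bC\bR_\eta=\bC$ and $\ker\bS(\eta)=\bR_\eta L_0$.
Appendix~\ref{a:pure} writes this kernel as $\bH_1\cdots\bH_mL_0$, and
$|Y|\equiv m\pmod2$ by Proposition~\ref{p:pfaffian}.
The matrix $\bO=\bR_\eta^{-1}\bH_1\cdots\bH_m$ preserves $L_0$, so it is block
triangular, and $\bO^\top\bC\bO=\bC$ gives $\bO_{11}^\top\bO_{22}=\bI$.
Hence $\det\bO=1$, so $(-1)^m=\det\bR_\eta=(-1)^{\sum_k\eta_k}\det\bR$.
Averaging over $\eta$,
\[
\mathbb{E}(-1)^{|Y|}=\det\bR\,\prod_{k=1}^N(1-2\nu_k).
\]
In their notation, $\bR=\mathbf{W}^\top$ and
$1-2\nu_k=\tanh(\beta\epsilon_k/2)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bardenet et~al.(2023)]{BFF23}
R.~Bardenet, M.~Fanuel, and A.~Feller (2023).
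On sampling determinantal and Pfaffian point processes on a quantum computer.
arXiv:2305.15851.

\bibitem[Bravyi and Kitaev(2002)]{BraKit02}
S.~B. Bravyi and A.~Yu. Kitaev (2002).
Fermionic quantum computation.
\emph{Annals of Physics} 298, 210--226.

\bibitem[Chee et~al.(2023)]{CLMA23}
C.~H. Chee, D.~Leykam, A.~M. Mak, and D.~G. Angelakis (2023).
Shallow quantum circuits for efficient preparation of Slater determinants and
correlated states on a quantum computer.
arXiv:2301.07477.

\bibitem[Fanuel and Bardenet(2025)]{FaBa25}
M.~Fanuel and R.~Bardenet (2025).
Bypassing orthogonalization in the quantum DPP sampler.
arXiv:2503.05906.

\bibitem[Guaita(2025)]{Gua25}
T.~Guaita (2025).
On the locality of qubit encodings of local fermionic modes.
\emph{Quantum} 9, 1644.

\bibitem[Havl\'{\i}\v{c}ek et~al.(2017)]{HTW17}
V.~Havl\'{\i}\v{c}ek, M.~Troyer, and J.~D. Whitfield (2017).
Operator locality in quantum simulation of fermionic models.
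arXiv:1701.07072.

\bibitem[Hough et~al.(2006)]{HKPV06}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag (2006).
Determinantal processes and independence.
\emph{Probability Surveys} 3, 206--229.

\bibitem[Jiang et~al.(2018)]{JSKSB18}
Z.~Jiang, K.~J. Sung, K.~Kechedzhi, V.~N. Smelyanskiy, and S.~Boixo (2018).
Quantum algorithms to simulate many-body physics of correlated fermions.
\emph{Physical Review Applied} 9, 044036.

\bibitem[Kerenidis and Prakash(2022)]{KerPra22}
I.~Kerenidis and A.~Prakash (2022).
Quantum machine learning with subspace states.
arXiv:2202.00054.

\bibitem[Kivlichan et~al.(2018)]{KMWGACGB18}
I.~D. Kivlichan, J.~McClean, N.~Wiebe, C.~Gidney, A.~Aspuru-Guzik,
G.~K.-L. Chan, and R.~Babbush (2018).
Quantum simulation of electronic structure with linear depth and connectivity.
\emph{Physical Review Letters} 120, 110501.

\bibitem[Koshida(2021)]{Kos21}
S.~Koshida (2021).
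Pfaffian point processes from free fermion algebras: perfectness and
conditional measures.
\emph{SIGMA} 17, 008.

\bibitem[Kulesza and Taskar(2012)]{KuTa12}
A.~Kulesza and B.~Taskar (2012).
Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning} 5, 123--286.

\bibitem[Ladner and Fischer(1980)]{LaFi80}
R.~E. Ladner and M.~J. Fischer (1980).
Parallel prefix computation.
\emph{Journal of the ACM} 27, 831--838.

\bibitem[Langer et~al.(2026)]{LMGPK26}
M.~Langer, R.~Morral-Yepes, A.~Gammon-Smith, F.~Pollmann, and B.~Kraus (2026).
Matchgate circuit representation of fermionic Gaussian states: optimal
preparation, approximation, and classical simulation.
arXiv:2603.05675.

\bibitem[Lyons(2003)]{Lyo03}
R.~Lyons (2003).
Determinantal probability measures.
\emph{Publications Math\'ematiques de l'IH\'ES} 98, 167--212.

\bibitem[Macchi(1972)]{Mac72}
O.~Macchi (1972).
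\emph{Processus ponctuels et co\"{\i}ncidences}.
PhD thesis, Universit\'e Paris-Sud.

\bibitem[Sameh and Kuck(1978)]{SaKu78}
A.~H. Sameh and D.~J. Kuck (1978).
On stable parallel linear system solvers.
\emph{Journal of the ACM} 25, 81--91.

\bibitem[Wecker et~al.(2015)]{WHWCNT15}
D.~Wecker, M.~B. Hastings, N.~Wiebe, B.~K. Clark, C.~Nayak, and M.~Troyer (2015).
Solving strongly correlated electron models on a quantum computer.
\emph{Physical Review A} 92, 062318.

\bibitem[Zhao and Rubin(2023)]{ZhRu23}
A.~Zhao and N.~C. Rubin (2023).
Expanding the reach of quantum optimization with fermionic embeddings.
arXiv:2301.01778.

\end{thebibliography}

\end{document}
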